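# A short convergence proof for constant-temperature simulated annealing on finite stochastic systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alkhamis (2006) studied a simulated annealing algorithm for objective functions that must be estimated by simulation. It runs at a constant positive temperature, relaxes the Metropolis test by a non-negative multiple of a standard error, and reports the state with the smallest cumulative sample mean. For a finite search space whose states are mutually reachable, and independent observations with finite means, the reported state is almost surely optimal from some iteration on. The published proof distinguishes two cases, analyzes a limiting Markov chain in each, and applies an ergodic theorem for inhomogeneous chains before ending with the strong law of large numbers. We show that this last tool suffices for the whole proof. The argument has a single case and uses no Markov chain theory. It also removes the assumption that the sample sizes have a limit.

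**Keywords:** Almost Sure Convergence; Simulated Annealing; Simulation Optimization.

## INTRODUCTION

Let $S$ be a finite set of system designs, and let $Y(i,\omega)$ be the cost returned by one simulation run of design $i$ with random input $\omega$. The problem studied here is

$$\min_{i\in S} f(i),\qquad f(i)=E[Y(i,\omega)], \tag{1}$$

where $E|Y(i,\omega)|<\infty$ for every $i$. We write $S^*$ for the set of minimizers. A search method has access to simulation runs, but not to the values of $f$.

Kirkpatrick *et al.* (1983) introduced simulated annealing (SA) for exactly computable objectives. Gelfand and Mitter (1989) and Gutjahr and Pflug (1996) extended its convergence theory to noisy objectives, with a decreasing temperature and noise that diminishes during the search. Prudius and Andradóttir (2005) gave conditions for the almost sure convergence of two further variants with a decreasing temperature.

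Alrefaei and Andradóttir (1999) held the temperature constant. The search then keeps moving, and the optimum is estimated from its history. One such estimate is the state with the best average over all past observations, which Andradóttir (1999) developed for general random search methods. Alkhamis *et al.* (1999) changed the acceptance test so that it takes account of the statistical significance of an observed difference.

Alkhamis (2006) combined the constant temperature, the best-average estimate and the modified test. Theorem 3.1 of that paper states that the estimate converges almost surely to $S^*$ when all states are mutually reachable and the sample sizes have a finite or infinite limit. Its proof, which for a finite limit follows Theorem 5 of Alrefaei and Andradóttir (1999), is the closest earlier work. Most of it shows, through a limiting Markov chain, that every state is visited infinitely often. The strong law of large numbers then gives the result.

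We keep that final step, and obtain the infinitely many visits from the strong law as well. We consider only iterations in which the uniform random number in the acceptance test is small enough to admit any observed increase up to a constant $c$, chosen larger than every true increase. A move from $i$ to a neighbor $j$ cannot be refused forever in these iterations, because the observed increases average to $f(j)-f(i)<c$. This holds whatever the sample sizes are.

Two devices in the proof are known. Drawing the uniform number first and treating it as a threshold for a sample mean appears in the approximate Metropolis–Hastings test of Korattikara *et al.* (2014). The strong law remains valid for adaptively selected observations by the optional skipping theorem of Doob (1936); see also Simons *et al.* (2002). Our contribution is to use them to show that the search cannot be trapped. We know of no earlier proof along these lines.

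The second section gives the assumptions and the acceptance test. The third section states the algorithm and proves the theorem. The fourth section compares the proof with earlier arguments, and the last section concludes.

## SIMULATED ANNEALING WITH ESTIMATED OBJECTIVE VALUES

**Definition 2.1:** Each state $i\in S$ has a set of *neighbors* $N(i)\subseteq S\setminus\{i\}$.

**Definition 2.2:** The *generating probabilities* $G_{ij}$, $j\in S$, form a probability distribution for each $i$, with $G_{ij}>0$ exactly when $j\in N(i)$. The uniform distribution on $N(i)$ is one example.

**Assumption 2.1:** Any state can be reached from any other by finitely many moves, each from a state to one of its neighbors.

**Assumption 2.2:** $S$ is finite with at least two elements, and $E|Y(i,\omega)|<\infty$ for all $i\in S$.

Suppose that iteration $k$ has current state $X_k=i$ and candidate $Z_k=j$. The simulation supplies $L_k\ge1$ pairs of observations $(Y_i^\ell,Y_j^\ell)$. The differences $D^\ell=Y_j^\ell-Y_i^\ell$ have sample mean and standard error

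$$\bar D_k=\frac1{L_k}\sum_{\ell=1}^{L_k}D^\ell,\qquad \hat\sigma_k=\left[\frac{1}{L_k(L_k-1)}\sum_{\ell=1}^{L_k}(D^\ell-\bar D_k)^2\right]^{1/2},$$

with $\hat\sigma_k=0$ if $L_k=1$. The candidate is accepted when

$$U_k\le\exp\left(-\frac{[\bar D_k-t_k\hat\sigma_k]^+}{T}\right). \tag{2}$$

Here $U_k$ is uniform on $[0,1]$, $T>0$ is the temperature, and $a^+=\max(a,0)$. Alkhamis (2006) takes $t_k$ to be an upper critical value of Student's distribution. We allow any $t_k\ge0$, and treat negative values in Remark 3.2.

As usual, every draw uses fresh random numbers. That is, conditionally on all earlier draws:

- $Z_k$ has distribution $G_{i\,\cdot}$ when $X_k=i$;
- $U_k$ is uniform on $[0,1]$;
- each pair $(Y_i^\ell,Y_j^\ell)$ has a distribution that depends only on $(i,j)$, with marginals those of $Y(i,\omega)$ and $Y(j,\omega)$.

The two members of a pair may be independent or may use common random numbers.

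## THE MODIFIED SIMULATED ANNEALING ALGORITHM

The following is Algorithm 2 of Alkhamis (2006). Let $\hat f_k(i)$ be the average of all observations of state $i$ made in iterations $0,\dots,k-1$, whether as current state or as candidate. Put $\hat f_k(i)=+\infty$ if there are none. (This is the average defined in the text of that paper. Its printed Step 3 adds $L_k$ to the running sum where the sum of the new observations is meant.)

**Algorithm**

Parameters: $N$, $G$, $T$, $\{L_k\}$, $\{t_k\}$.

**Step 1.** Take any $X_0\in S$ and put $k=0$.

**Step 2.** Draw $Z_k$ from the generating probabilities of $X_k$.

**Step 3.** Draw $L_k$ pairs of observations of $X_k$ and $Z_k$, and compute $\bar D_k$, $\hat\sigma_k$ and $\hat f_{k+1}$.

**Step 4.** Draw $U_k$. Put $X_{k+1}=Z_k$ if (2) holds, and $X_{k+1}=X_k$ otherwise.

**Step 5.** Increase $k$ by one, report any minimizer $X_k^*$ of $\hat f_k$, and return to Step 2.

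### Convergence of the algorithm

Our only tool is the strong law for observations that are selected before they are seen. This is a standard consequence of Doob (1936), and we include the proof for completeness.

**Lemma 3.1.** Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields, and let $\mu$ be a distribution on the real line with finite mean $m$. For $n\ge1$, let $\xi_n$ be $\mathcal F_n$-measurable and let $A_n\in\mathcal F_{n-1}$. Suppose that, on $A_n$, the conditional distribution of $\xi_n$ given $\mathcal F_{n-1}$ is $\mu$. Call $\xi_n$ *selected* if $A_n$ occurs. Then, almost surely, if infinitely many terms are selected, their running average tends to $m$.

**Proof:** Let $\tau_r$ be the index of the $r$th selected term, or $\infty$ if there is none. Let $\xi_1',\xi_2',\dots$ be independent draws from $\mu$, independent of all the $\mathcal F_n$. Put $\eta_r=\xi_{\tau_r}$ if $\tau_r<\infty$, and $\eta_r=\xi_r'$ otherwise. For an event $H$ determined by $\eta_1,\dots,\eta_{r-1}$, a Borel set $B$, and $1\le n\le\infty$,

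$$P(H,\ \tau_r=n,\ \eta_r\in B)=P(H,\ \tau_r=n)\,\mu(B).$$

For finite $n$ this holds because $H\cap\{\tau_r=n\}$ belongs to $\mathcal F_{n-1}$ and is contained in $A_n$. For $n=\infty$ it holds because $\xi_r'$ is independent of that event. Summing over $n$ shows that the $\eta_r$ are independent with distribution $\mu$, so the ordinary strong law applies to them. ∎

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, let $T>0$ and $t_k\ge0$, and let $\{L_k\}$ be any sequence of positive integers. Then, almost surely, $X_k^*\in S^*$ for all sufficiently large $k$.

**Proof:** Since $U_k$ is independent of the observations in iteration $k$, we may draw it together with $Z_k$, before those observations. Let $\mathcal F_n$ be generated by $X_0$ and the first $n$ draws, where a draw is either some $(Z_k,U_k)$ or one pair of observations. Fix $c>\max f-\min f$, and for $j\in N(i)$ put

$$K_{ij}=\{k:\ X_k=i,\ Z_k=j,\ U_k\le e^{-c/T}\}.$$

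Lemma 3.1 applies to each of the following sequences, since whether a draw contributes a term is known before that draw is made:

(a) the indicators of $k\in K_{ij}$, over the iterations with $X_k=i$, which have mean $G_{ij}e^{-c/T}>0$;

(b) the differences $D^\ell$ observed in the iterations $k\in K_{ij}$, which have mean $f(j)-f(i)<c$;

(c) all observations of a given state $j$, which have mean $f(j)$.

There are finitely many such sequences, so almost every sample path satisfies the conclusion of the lemma for all of them. Fix such a path.

Suppose that $i$ is visited infinitely often and $j\in N(i)$. By (a), $K_{ij}$ is infinite. By (b),

$$\lim_{M\to\infty}\ \frac{\sum_{k\in K_{ij},\,k\le M}L_k\bar D_k}{\sum_{k\in K_{ij},\,k\le M}L_k}=f(j)-f(i)<c .$$

The denominator tends to infinity, so the limit would be at least $c$ if $\bar D_k>c$ for all but finitely many $k\in K_{ij}$. Hence $\bar D_k\le c$ for infinitely many $k\in K_{ij}$. For each such $k$ we have $[\bar D_k-t_k\hat\sigma_k]^+\le c$ and $U_k\le e^{-c/T}$, so (2) holds and $X_{k+1}=j$. Thus $j$ is also visited infinitely often.

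Since $S$ is finite, some state is visited infinitely often. By Assumption 2.1 and the preceding paragraph, every state is. Each visit produces an observation of that state, so (c) gives $\hat f_k(j)\to f(j)$ for all $j\in S$. For all large $k$, therefore, every state outside $S^*$ has a larger average than every state in $S^*$, and $X_k^*\in S^*$. ∎

This contains Theorem 3.1 of Alkhamis (2006), which assumes in addition that $S^*\ne S$ and that $L_k$ has a finite or infinite limit.

**Remark 3.1:** The sample sizes may be chosen sequentially. After each pair of observations, the algorithm may use the draws made so far to decide whether to take another, provided that $1\le L_k<\infty$ almost surely. The selections in (a)–(c) are still made before the draws concerned, so the proof is unchanged.

**Remark 3.2:** It is enough that $t_k\ge-b$ for some constant $b\ge0$, which covers Student critical values at any fixed level in $(0,1)$. For $L_k\ge2$,

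$$\hat\sigma_k^2\le\frac{\sum_\ell (D^\ell)^2}{L_k(L_k-1)}\le2\left(\frac1{L_k}\sum_\ell|D^\ell|\right)^2 .$$

Thus, for every $L_k\ge1$, the quantity $\bar D_k-t_k\hat\sigma_k$ is at most the sample mean of the integrable variables $(1+2b)|D^\ell|$. Use these variables in (b) and their sample mean in place of $\bar D_k$, and take $c$ larger than their expectation for every pair of neighbors.

## COMPARISON WITH EARLIER PROOFS

Table 1 sets the proof above against the one printed in Alkhamis (2006), where $L=\lim L_k$.

**Table 1:** Ingredients of the two proofs.

| Ingredient | Alkhamis (2006) | Present proof |
|---|---|---|
| Separate cases | $L=\infty$ and $L<\infty$ | None |
| Limiting transition matrix | One for each case | Not used |
| Convergence of $\hat\sigma_k$ to zero | For $L=\infty$, argued from variances | Not used |
| Irreducibility of the limit | Both cases, one by Jensen's inequality | Only Assumption 2.1 itself |
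| Aperiodicity of the limit | A separate argument in each case | Not used |
| Positive stationary distribution | Both cases | Not used |
| Ergodic theorem for inhomogeneous chains | Cited from Andradóttir (1995) | Not used |
| Strong law for adaptively selected observations | Invoked in the last step | Lemma 3.1, applied three times |

Lemma 3.1 is not an additional ingredient. The earlier proof also applies the strong law to observations whose sampling times depend on previous observations, and the lemma is the justification for that step.

Another familiar way to show that a random search keeps exploring is to bound the probability of each required event from below and apply a Borel–Cantelli argument. Zhou and Jiang (2026) give a recent instance, for blind random search. That route could be taken here by applying the Jensen estimate of Alkhamis (2006) uniformly in $k$. It would require a lower bound on the transition probabilities, a recurrence argument for dependent trials, and then still Lemma 3.1. The proof above needs only the last of these.

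The Markov chain analysis does give information that ours does not, namely the limiting frequency of visits to each state. This matters when the optimum is estimated by the most visited state, as in Algorithm 1 of Alkhamis (2006). Theorem 3.1 concerns the best-average estimate and does not need it.

## CONCLUSION

On a finite search space with mutually reachable states and independent, integrable observations, the convergence theorem of Alkhamis (2006) follows from the strong law of large numbers alone. A state that is visited infinitely often proposes each of its neighbors infinitely often under a generous acceptance threshold, and the observed mean differences cannot stay above that threshold. Every state is therefore sampled infinitely often, and the smallest cumulative average eventually identifies an optimal state. The argument allows arbitrary or sequentially chosen finite sample sizes. It does not provide a rate of convergence.
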